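\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Large Hegselmann-Krause groups in full space withstand concentrated noise up to twice the critical amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Hegselmann-Krause (HK) model on the real line with confidence threshold $\epsilon$, non-degenerate i.i.d. noise is known to induce quasi-synchronization exactly when its amplitude $\delta$ is at most $\epsilon$. We show that large groups can have a second critical amplitude, equal to $2\epsilon$. Let $\tau$ be the first time at which the neighbor graph of $n$ initially synchronized agents is disconnected. Suppose the noise has a symmetric unimodal density which is sufficiently concentrated, for instance a symmetric log-concave density whose standard deviation is below a fixed small multiple of $\epsilon$. Then the mean of $\tau$ is exponential in $n$ for every $\delta\in(\epsilon,2\epsilon)$, and subexponential for $\delta=2\epsilon$. For $\delta>2\epsilon$ it is at most linear in $n$, whatever the noise law. For uniform noise, which is not concentrated, we prove exponential growth for $\epsilon<\delta\leq1.4\epsilon$. The main step is to construct a stable, compactly supported profile of the group, whose tails are steep enough to pull back every agent.
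\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} self-organizing system based on local rules can act as one group only while its agents remain linked. Connectivity of the neighbor graph is therefore the usual hypothesis in synchronization results for the Vicsek model and its relatives \cite{Vicsek,Jad}. It is hard to verify, because the graph is produced by the dynamics. This is especially so in an unbounded space with noise, where no boundary returns an agent that strays. The Hegselmann-Krause (HK) model \cite{Krause,HK}, in which each agent moves to the average of the states within distance $\epsilon$ of its own, is a basic setting in which to ask how much noise a local rule can withstand.

Su, Chen and Hong \cite{SCH} proved that small noise synchronizes the HK model on an interval. Su, Guo, Chen and Chen \cite{SGCC} treated the real line. They showed that non-degenerate i.i.d. noise of amplitude $\delta\leq\epsilon$ almost surely brings all agents within distance $\epsilon$ of each other forever, and that this almost surely fails for $\delta>\epsilon$. They illustrated the second case by ten agents which separate under uniform noise of amplitude $1.3\epsilon$. Later work covers heterogeneous thresholds \cite{CSDH} and the synchronization time in higher dimensions \cite{SJYC}.

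These results concern a fixed number $n$ of agents and an infinite horizon. They do not say how long a group survives when $\delta>\epsilon$, or whether its size helps it. For related models on bounded domains, order-disorder transitions in large populations have been studied by stability analysis and simulation \cite{Pineda,Wang,Garnier}, and the time scales of cluster dynamics are discussed in \cite{Gerber}. For weakly interacting diffusions in full space, Adams, Engel and Gvalani \cite{Adams} proved that a droplet is metastable in the low-temperature limit. We know of no earlier result on how the lifetime of a connected HK group grows with $n$ under a fixed noise law.

In this paper we show that this lifetime has a sharp transition at $\delta=2\epsilon$ for a class of noises that we call concentrated. These have a symmetric unimodal density with almost all of its mass near zero, and tails of any decreasing shape. For every amplitude below $2\epsilon$, with high probability a synchronized group loses no agent for a time exponential in $n$. At $2\epsilon$ the mean lifetime is subexponential. Above $2\epsilon$ it is $O(n)$, and this bound needs no assumption on the noise law. For uniform noise we obtain exponential lifetimes up to $\delta=1.4\epsilon$, so the quick separation simulated in \cite{SGCC} is an effect of small group size.

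The value $2\epsilon$ arises as follows. Noise pushes an agent outward by at most $\delta/2$. Averaging pulls it back by less than $\epsilon$, and by nearly $\epsilon$ only if most of its neighbors lie at the inner end of its confidence interval. We prove that a large group arranges this by itself: a steep tail at one place forces a steeper tail farther out, until the pull exceeds the noise.

It is a standard principle that a stable mean-field equilibrium persists for an exponentially long time \cite{DG}. That principle controls fractions of the population, whereas one agent suffices to disconnect the graph. Moreover, local averages are very sensitive where the population is sparse. We handle this by showing that the group converges to its profile faster than its outermost agent can advance into the tail. The weighted norm that we use comes from the ergodic theory of Markov chains \cite{HM}. Our upper bounds on the lifetime borrow from \cite{SCH,SGCC} the idea of steering agents by favorable noise values.

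Section \ref{model} gives the model and definitions. Section \ref{results} states and proves the results, Section \ref{examples} applies them to particular noises, and Section \ref{concl} lists what remains open.

\section{Model and definitions}\label{model}

Let $\mathcal V=\{1,\ldots,n\}$ with $n\geq2$, and let $x_i(t)\in\mathbb R$ be the state of agent $i$ at time $t$. The states evolve by
\begin{equation}\label{hk}
x_i(t+1)=\widetilde x_i(t)+\xi_i(t+1),\qquad
\widetilde x_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t),
\end{equation}
where $\mathcal N_i(t)=\{j\in\mathcal V:|x_j(t)-x_i(t)|\leq\epsilon\}$ and the $\xi_i(t)$ are independent copies of a random variable $\xi$. Write $d_{\mathcal V}(t)=\max_{i,j}|x_i(t)-x_j(t)|$.

\begin{defn}
The graph $\mathcal G(t)$ on $\mathcal V$ joins $i$ and $j$ when $|x_i(t)-x_j(t)|\leq\epsilon$. The state $x(t)$ is \emph{synchronized} if $d_{\mathcal V}(t)\leq\epsilon$. The \emph{splitting time} is
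\[
\tau=\inf\{t\geq1:\mathcal G(t)\text{ is not connected}\}.
\]
The \emph{amplitude} of the noise is $\delta=\operatorname{ess\,sup}\xi-\operatorname{ess\,inf}\xi\in[0,\infty]$.
\end{defn}

The graph is disconnected exactly when two consecutive states are more than $\epsilon$ apart. In a synchronized state all the $\widetilde x_i$ coincide, so $\tau=\infty$ if $x(0)$ is synchronized and $\delta\leq\epsilon$. Adding a constant to $\xi$ does not change the graphs, and we center the noise as convenient.

\begin{defn}\label{conc}
The noise is \emph{concentrated} if it has a bounded even density $f$, nonincreasing on $[0,\infty)$, such that
\begin{equation}\label{conceq}
P\{|\xi|>\epsilon/100\}\leq c_0\,(1+\epsilon f(0))^{-40}.
\end{equation}
Here $c_0>0$ is an absolute constant fixed in Section \ref{results}.
\end{defn}

Condition (\ref{conceq}) does not involve $\delta$. In particular, it does not become more restrictive as $\delta$ approaches $2\epsilon$.

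For a probability measure $\mu$ and $W_z=[z-\epsilon,z+\epsilon]$, put
\[
M_\mu(z)=\frac1{\mu(W_z)}\int_{W_z}w\,\mu(dw)\qquad\text{when }\mu(W_z)>0.
\]
If $\mu$ is the empirical measure of $x(t)$, then $\widetilde x_i(t)=M_\mu(x_i(t))$. The function $M_\mu$ is nondecreasing, since moving $W_z$ to the right removes its lowest points and adds higher ones. If $X$ has law $\mu$, then also
\begin{equation}\label{onesided}
M_\mu(z)\leq E[X\mid X\geq z-\epsilon].
\end{equation}
For a function $g$, we denote by $\mu P_g$ the law of $g(X)+\xi$, with $\xi$ independent of $X$. We identify a measure with its density when it has one, and write $f_y=f(\cdot-y)$ and $u_+=\max\{u,0\}$.

\section{Main Results}\label{results}

In the statements, $c$ and $C$ are positive constants which depend only on $\epsilon$ and the noise law, unless indicated otherwise.

\begin{thm}[Critical noise amplitude for the cohesion of large groups]\label{main}
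For system (\ref{hk}) the following hold.
\begin{enumerate}
\item[(i)] If $\epsilon<\delta<2\epsilon$, the noise is concentrated and $x(0)$ is synchronized, then
\[
P\{\tau\leq t\}\leq Cte^{-cn}\ \text{ for all }t\geq1,\qquad C^{-1}e^{cn}\leq E\tau\leq e^{Cn}.
\]
\item[(ii)] If $\delta=2\epsilon$ and the noise has a bounded density, then $E\tau\leq e^{o(n)}$ as $n\to\infty$, uniformly in $x(0)$.
\item[(iii)] If $2\epsilon<\delta\leq\infty$, then $E\tau\leq Cn$ for every $x(0)$.
\end{enumerate}
\end{thm}

\begin{thm}[Cohesion under uniform noise]\label{unif}
If $\xi$ is uniform on an interval of length $\delta\in(\epsilon,1.4\epsilon]$ and $x(0)$ is synchronized, then the bounds of Theorem \ref{main} (i) hold.
\end{thm}

The lower bounds on $\tau$ in Theorem \ref{main} follow from the next proposition, which also describes the surviving group. All upper bounds on $E\tau$ are proved in Proposition \ref{nec}.

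\begin{prop}[Sufficient condition for exponentially long cohesion]\label{suff}
Let the noise be concentrated, with $\epsilon<\delta<2\epsilon$. There is a compactly supported probability density $\rho$ with the following property. For each $\zeta>0$ there are $c,C,t_0$, depending also on $\zeta$, such that for every $n$, every synchronized $x(0)$ and every $T\geq1$, with probability at least $1-CTe^{-cn}$:
\begin{enumerate}
\item[(i)] for all $t\leq T$, the graph $\mathcal G(t)$ is connected and $d_{\mathcal V}(t)\leq\epsilon\big(6+8\log\frac{4\epsilon}{2\epsilon-\delta}\big)$;
\item[(ii)] for $t_0\leq t\leq T$, the empirical measure of $x(t)$ and some translate of $\rho$ differ by at most $\zeta$ on every interval.
\end{enumerate}
\end{prop}

The proof uses four lemmas. The first is a standard sampling estimate.

\begin{lem}\label{sample}
Let $\xi_1,\ldots,\xi_n$ be independent with density $f$. For fixed $y\in\mathbb R^n$ put $\mu=\frac1n\sum_if_{y_i}$, and let $\hat\mu$ be the empirical measure of the points $y_i+\xi_i$. For $0<\eta<1$, with probability at least $1-(8/\eta)e^{-\eta^2n/8}$,
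\begin{equation}\label{good}
|\hat\mu(I)-\mu(I)|\leq\eta\quad\text{for every interval }I.
\end{equation}
In that case $|\int\varphi\,d(\hat\mu-\mu)|$ is at most $\eta$ times the total variation of $\varphi$.
\end{lem}

\begin{proof}
Consider the quantiles of $\mu$ of orders $j\eta/4$, where $1\leq j<4/\eta$. By Hoeffding's inequality \cite{Hoeffding}, at each of them the two distribution functions differ by more than $\eta/4$ with probability at most $2e^{-\eta^2n/8}$. If this happens at none of them, the distribution functions differ by at most $\eta/2$ everywhere, which gives (\ref{good}). For the last claim, write $\varphi$ as a difference of monotone functions and integrate over their level sets.
\end{proof}

Until the end of the proof of Proposition \ref{suff}, assume its hypotheses and scale so that $\epsilon=1$. Take $c_0=A_0^{-40}$, where $A_0$ is a large absolute constant, and set
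\[
h=\delta/2\in(\tfrac12,1),\quad s=1-h,\quad r=0.01,\quad A=A_0(1+f(0)),\quad p=A^{-40}.
\]
Then
\begin{equation}\label{noise}
|\xi|\leq h,\qquad f\leq A,\qquad P\{|\xi|>r\}\leq p,\qquad 0<f(2r)\leq100p.
\end{equation}
Constants implied by $O(\cdot)$ are absolute, and $A_0$ is chosen large compared with them.

We first study one agent moving under a fixed averaging map. For $k\geq0$ let $a_k=r+2k$ and $b_k=0.6^{k+1}$. Let $\mathcal M$ be the set of odd nondecreasing functions $g:\mathbb R\to\mathbb R$ such that
\begin{equation}\label{barrier}
g(z)\leq\max\{a_k,\;z-1+b_k\}\quad\text{for all }z\in\mathbb R,\ k\geq0.
\end{equation}
Let $k_*$ be the least $k$ with $b_k\leq s/2$, and put $R=a_{k_*}+1$. Then $R\leq2+4\log(2/s)$.

For $g\in\mathcal M$, the Markov chain $z\mapsto g(z)+\xi$ preserves $[-R,R]$, by (\ref{barrier}) with $k=k_*$. By (\ref{barrier}) with $k=0$, a bounded number of steps with $|\xi|\leq r$ brings it into $[-2r,2r]$. The next state then has density at least $f(2r)$ on $[-r,r]$. This is Doeblin's condition, so the chain has a unique invariant law $\rho_g$ on $[-R,R]$. By uniqueness, $\rho_g$ is symmetric.

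Write $X=Y+\xi$ and $Y=g(X')$, where $X'$ has law $\rho_g$ and is independent of $\xi$. Then $X$ has the density $\rho_g(z)=Ef(z-Y)\leq A$. Let $R_g\in[h,R]$ be the right end of its support, and define
\[
F(x)=P\{X>x\},\qquad H(x)=\int_x^\infty F(w)\,dw,\qquad
\ell(x)=\frac{H(x)}{F(x)}=E[X-x\mid X>x],
\]
the last for $x<R_g$. By (\ref{onesided}), $M_{\rho_g}(z)\leq z-1+\ell(z-1)$, so a small value of $\ell$ means a strong inward pull. Part (b) of the next lemma shows that the tails steepen.

\begin{lem}\label{tails}
For every $g\in\mathcal M$ the following hold.
\begin{enumerate}
\item[(a)] $F(2r)\leq6p$. For $z\geq1/2$, we have $F(z)\leq14pF(z-1)$ and $\rho_g(z)\leq13ApF(z-1)$.
\item[(b)] $\ell(x)\leq0.55$ for $2r\leq x<R_g$, and $\ell(x)\leq0.55\,b_k$ for $a_k+1\leq x<R_g$.
\item[(c)] $H(0)\geq1/(8A)$. For $0\leq x<R_g$, we have $\ell(x)\leq1$ and $H(x+\ell(x))\geq H(x)/(16A)$.
\end{enumerate}
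\end{lem}

\begin{proof}
By (\ref{barrier}) with $k=0$,
\begin{equation}\label{ytail}
P\{Y>y\}\leq F(y+0.4)\quad\text{for }y\geq r.
\end{equation}
Put $\theta=3p$. We first show that
\begin{equation}\label{steep}
F(w)\leq\theta F(w-b_k)\quad\text{for }w\geq a_k+1.
\end{equation}
For such $w$, the event $X>w$ forces $Y>a_k$, and hence $Y\leq X'-1+b_k$. Separating the cases $\xi>r$ and $\xi\leq r$ gives
\[
F(w)\leq pF(w-b_k)+F(w+0.39).
\]
Applying this twice and using $b_k\leq0.78$, we get $F(w)\leq2pF(w-b_k)+F(w+b_k)$. If (\ref{steep}) holds at $w+b_k$, then $(1-\theta)F(w)\leq2pF(w-b_k)$, so it holds at $w$. It is trivial for $w\geq R$, and thus follows by downward induction.

(a) For $x\geq2r$, (\ref{ytail}) gives $F(x)\leq p+F(x+0.39)$. Hence $F(2r)\leq3p+F(1.19)\leq6p$, by (\ref{steep}).

Now let $z\geq1/2$. Then
\[
P\{Y>z-2r\}\leq F(z+0.38)\leq12pF(z-1).
\]
The last step follows from (\ref{steep}) if $z\geq1$, and from $F(2r)\leq6p$ and $F(z-1)\geq1/2$ otherwise. Also $P\{Y>z-1\}\leq2F(z-1)$, because $\xi$ is symmetric. The two remaining claims follow from
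\begin{align*}
F(z)&\leq p\,P\{Y>z-1\}+P\{Y>z-2r\},\\
\rho_g(z)&\leq f(2r)P\{Y>z-1\}+A\,P\{Y>z-2r\}.
\end{align*}

(b) Take $b=1$ in the first case and $b=b_k$ in the second. By (\ref{steep}), $F(x'+b)\leq\theta F(x')$ for all $x'\geq x$. For $w\geq0$ write $\varphi(w)=F(x+w)/F(x)=\varphi_1(w)+\varphi_2(w)$, where
\[
\varphi_1(w)=\frac{P\{X>x+w,\ Y\leq x\}}{F(x)},\qquad
\varphi_2(w)=\frac{P\{X>x+w,\ Y>x\}}{F(x)}.
\]
Let $\lambda=\varphi_1(0)$. Since $f$ is nonincreasing on $[0,\infty)$, the function $\varphi_1$ is convex. It is nonincreasing and $\varphi_1(b)\leq\theta$, so
\[
\varphi_1(w)\leq\lambda(1-w/b)_++\theta.
\]
Next, $\varphi_2\leq1-\lambda$. Separating again $\xi>r$ and $\xi\leq r$, and using (\ref{ytail}), gives
\[
\varphi_2(w)\leq p+\varphi(w+0.39)\leq p+\varphi(w+b/3).
\]
Three applications of this inequality yield
\begin{align*}
\varphi_2(w)&\leq3p+\varphi_1(w+b/3)+\varphi_1(w+2b/3)+\varphi(w+b)\\
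&\leq\lambda(2/3-w/b)_++\lambda(1/3-w/b)_++4\theta.
\end{align*}
Therefore
\[
\frac1b\int_0^b\varphi\leq\frac\lambda2+\min\Big\{\frac{2(1-\lambda)}3,\frac{5\lambda}{18}\Big\}+5\theta\leq\frac{28}{51}+5\theta,
\]
the maximum being attained at $\lambda=12/17$. Since $\ell(x)=\int_0^\infty\varphi\leq(1-\theta)^{-1}\int_0^b\varphi$ and $28/51<0.55$, part (b) follows.

(c) A variable $U$ with density at most $D$ satisfies $E|U-u|\geq1/(4D)$ for every $u$. Hence $H(0)=E|X|/2\geq1/(8A)$. The function $x+\ell(x)$ is nondecreasing, so (b) gives $\ell(x)\leq0.57$ for $0\leq x<R_g$.

Fix such an $x$, put $\ell=\ell(x)$, and consider $U=X-x$ given $X>x$ and $Y=y$. If $y>x$, its density is at most $2A$, so $E|U-\ell|\geq\ell/(8A)$. If $y\leq x$, its density is nonincreasing on $(0,\infty)$, so its law is a mixture of uniform laws on intervals $[0,u]$. Each of these gives $E|U-\ell|\geq\max\{u/4,\ell-u/2\}\geq\ell/4$. Averaging over $y$, and recalling that $\ell$ is the mean of $X-x$ given $X>x$, we obtain
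\[
H(x+\ell)=\tfrac12F(x)\,E\big[\,|X-x-\ell|\ \big|\ X>x\big]\geq\frac{F(x)\ell}{16A}=\frac{H(x)}{16A}.\qedhere
\]
\end{proof}

Part (a) and symmetry imply
\begin{equation}\label{window}
\rho_g(W_z)\geq\tfrac12F(|z|-1)\ \text{ for all }z,\qquad
\rho_g(z)\leq26Ap\,\rho_g(W_z)\ \text{ for }|z|\geq\tfrac12.
\end{equation}
In particular, $M_{\rho_g}$ is defined exactly for $|z|<R_g+1$. We can now construct the stationary profile.

\begin{lem}\label{profile}
There is $m\in\mathcal M$ such that $\rho=\rho_m$ satisfies $M_\rho(z)=m(z)$ for $|z|<R_m+1$. Moreover,
\begin{equation}\label{mbound}
|m(z)|\leq25p\ \text{ for }|z|\leq\tfrac12,\qquad|m(z)|\leq|z|-0.4\ \text{ for }|z|\geq\tfrac12.
\end{equation}
\end{lem}

\begin{proof}
Let $g\in\mathcal M$ and $M=M_{\rho_g}$. Extend $M$ to $|z|\geq R_g+1$ by its limits $\pm R_g$. It is odd and nondecreasing, and we check that it satisfies (\ref{barrier}).

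Consider $k=0$. If $0\leq z\leq1-2r$, then $W_z\supset[-2r,2r]$. Symmetry and Lemma \ref{tails} (a) give
\begin{equation}\label{core}
|M(z)|\leq\frac{24p}{1-12p}\leq25p\leq r.
\end{equation}
If $z\geq1+2r$, Lemma \ref{tails} (b) gives $M(z)\leq z-0.45$. Between these ranges, $M(z)\leq M(1+2r)\leq0.57\leq z-0.4$.

Consider the index $k+1$. If $z\geq a_k+2$, Lemma \ref{tails} (b) gives $M(z)\leq z-1+b_{k+1}$. (For $z\geq R_g+1$ this is immediate.) If $z\leq a_k+2$, then $M(z)\leq M(a_k+2)\leq a_{k+1}$. Thus $M\in\mathcal M$.

We use the Kakutani-Fan-Glicksberg theorem \cite{Glicksberg}: a set-valued self-map of a nonempty compact convex subset of a Banach space has a fixed point if its values are nonempty and convex and its graph is closed. The set $\mathcal M$ is convex and contains $0$. Since $|g(z)|\leq r+|z|$, Helly's selection theorem shows that it is compact in $L^1(e^{-|z|}dz)$. Let $\Gamma(g)$ consist of those $g'\in\mathcal M$ which equal $M_{\rho_g}$ almost everywhere on $|z|<R_g+1$. This set is convex, and we have shown that it is nonempty.

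Suppose $g_j\to g$. Any weak subsequential limit $\rho'$ of $\rho_{g_j}$ has density at most $A$. For bounded Lipschitz $\varphi$,
\[
\Big|\int\varphi\,d(\rho_{g_j}P_{g_j}-\rho_{g_j}P_g)\Big|\leq A\operatorname{Lip}(\varphi)\int_{-R}^R|g_j-g|\to0.
\]
As $g$ is continuous almost everywhere, it follows that $\rho'P_g=\rho'$, so $\rho'=\rho_g$. Hence $M_{\rho_{g_j}}(z)\to M_{\rho_g}(z)$ whenever $\rho_g(W_z)>0$, and the graph of $\Gamma$ is closed.

Take $g\in\Gamma(g)$, and let $m$ be the corresponding extended function $M$. Then $m=g$ almost everywhere on the support of $\rho_g$, so $\rho_m=\rho_g$. The bounds (\ref{mbound}) follow from (\ref{core}) and (\ref{barrier}).
\end{proof}

From now on $F$, $H$ and $\ell$ refer to $\rho=\rho_m$. For a signed measure $\nu$ define
\[
\|\nu\|=\int L^{|w|}\,|\nu|(dw),\qquad L=A^{20}.
\]
Every translate of $\rho$ is stationary, so we recenter after each step. The next lemma shows that the recentered dynamics contracts strongly, provided the error is small compared with the mass that the outermost agent sees.

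\begin{lem}\label{contract}
We have $\|f-\rho\|\leq A^{-4}$. Further, let $0\leq u<R_m$, and let $\mu$ be a probability density on $I=[-1-u,1+u]$ with
\[
\Delta:=\|\mu-\rho\|\leq A^{-2}H(u).
\]
Then $\mu(W_z)\geq H(u)/4$ for $z\in I$, and $g=M_\mu-M_\mu(0)$ satisfies
\[
\sup_I|g-m|\leq7A^{-2}\ell(u),\qquad\|\mu P_g-\rho\|\leq A^{-2}\Delta.
\]
\end{lem}

\begin{proof}
By (\ref{noise}), $\|f\|\leq L^r+pL\leq A$. The distributional derivative of $f$ has norm at most $2AL^{2r}+200pL\leq A^2$. Hence
\begin{equation}\label{shift}
\|f_y\|\leq AL^{|y|},\qquad\|f_y-f_{y'}\|\leq A^2L^{\max\{|y|,|y'|\}}|y-y'|.
\end{equation}
By Fubini's theorem, for every $\nu$,
\begin{equation}\label{fubini}
\int L^{|z|}|\nu|(W_z)\,dz\leq2L\|\nu\|.
\end{equation}
Let $\Lambda=\int_{|z|>1/2}L^{|z|}\rho(z)\,dz$. From (\ref{window}) and (\ref{fubini}) we get $\Lambda\leq52ApL(L^{1/2}+\Lambda)$, so $\Lambda=O(A^{-9})$. Since $\rho=\int f_{m(z)}\rho(z)\,dz$, the bounds (\ref{mbound}) and (\ref{shift}) give
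\[
\|f-\rho\|\leq O(A^2p)+2A\Lambda=O(A^{-8}).
\]
This proves the first claim.

Put $\nu=\mu-\rho$. For $z\in I$ we have $\rho(W_z)\geq F(u)/2\geq H(u)/2$, so $\mu(W_z)\geq H(u)/4$. The identity
\[
\rho(W_z)\big(M_\mu(z)-m(z)\big)=\int_{W_z}\big(w-M_\mu(z)\big)\,\nu(dw)
\]
shows first that $\kappa=M_\mu(0)$ satisfies $|\kappa|\leq3\Delta$, and then that
\begin{equation}\label{gm}
|g(z)-m(z)|\leq\frac{2|\nu|(W_z)}{\rho(W_z)}+3\Delta\leq\frac{7\Delta}{F(u)}\leq7A^{-2}\ell(u),\qquad z\in I.
\end{equation}

For $|z|\leq1/2$ the recentering gives a better bound. The function $\chi=1_{W_z}-1_{W_0}$ vanishes outside $1/2\leq|w|\leq3/2$. Since $\int_{W_0}(w-\kappa)\,d\mu=0$ and $\int_{W_0}w\,d\rho=0$,
\[
\mu(W_z)\big(g(z)-m(z)\big)=\int\chi(w)(w-\kappa)\,\nu(dw)-\kappa\int\chi\,d\rho-\nu(W_z)m(z).
\]
The three terms are $O(L^{-1/2}\Delta)$, $O(p\Delta)$ and $O(p\Delta)$, while $\mu(W_z)\geq1/2$. Thus
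\begin{equation}\label{gmcore}
|g(z)-m(z)|=O(A^{-10}\Delta),\qquad|z|\leq\tfrac12.
\end{equation}

Redefine $g=m$ outside $I$, which does not affect $\mu P_g$. As $\nu$ has total mass zero,
\[
\mu P_g-\rho=\int(f_{g(z)}-f)\,\nu(dz)+\int_I(f_{g(z)}-f_{m(z)})\rho(z)\,dz.
\]
Consider the first integral. For $|z|\leq1/2$ we have $|g(z)|=O(A^{-10})$, so the integrand has norm $O(A^{-8})$. For $|z|>1/2$ we have $|g(z)|\leq|z|-0.3$, so its norm is at most $2AL^{|z|-0.3}=2A^{-5}L^{|z|}$. The first integral therefore has norm $O(A^{-5}\Delta)$.

In the second integral, the range $|z|\leq1/2$ contributes $O(A^{-8}\Delta)$, by (\ref{shift}) and (\ref{gmcore}). By (\ref{shift}), (\ref{gm}), (\ref{window}) and (\ref{fubini}), the remaining range contributes at most
\[
A^2\big(104ApL\Delta+3\Lambda\Delta\big)=O(A^{-7}\Delta).
\]
The total is at most $A^{-2}\Delta$.
\end{proof}

\noindent{\it Proof of Proposition \ref{suff}:}
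We first define a deterministic bound for the outermost agent. Let $\beta=1/(32A)$, and choose an integer $t_*\geq1$ with $\beta^{t_*}\leq H(R_m-s/2)$. For $t\geq1$ define $q_t$ and $u_t\in[0,R_m)$ by
\[
H(u_t)=q_t=\beta^{\min\{t,t_*\}}.
\]
This is possible because $H(0)\geq\beta$ and $H$ decreases strictly and continuously to $0$ on $[0,R_m]$. For $t\geq t_*$ we have $u_t\geq R_m-s/2$, and hence $\ell(u_t)\leq s/2$.

We observe the agents from a moving origin $o_t$. Let $o_1$ be the common value of the $\widetilde x_i(0)$. Given $o_t$, put
\[
y_i(t)=\widetilde x_i(t-1)-o_t,\qquad\mu_t=\frac1n\sum_if_{y_i(t)},
\]
and let $\hat\mu_t$ be the empirical measure of the points $x_i(t)-o_t=y_i(t)+\xi_i(t)$. Set $o_{t+1}=o_t+M_{\hat\mu_t}(0)$, or $o_{t+1}=o_t$ if this is undefined.

Call $t$ \emph{good} if $\hat\mu_t$ and $\mu_t$ satisfy (\ref{good}). The vector $y(t)$ is determined before time $t$. So by Lemma \ref{sample}, all $t\leq T$ are good with probability at least $1-(8/\eta)Te^{-\eta^2n/8}$. Below, $C_f$ denotes constants depending only on $f$, and $\eta$ is small in terms of $f$ and $\zeta$.

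We claim that if all times before $t$ are good, then
\begin{equation}\label{induct}
\max_i|y_i(t)|+h\leq1+u_t,\qquad\|\mu_t-\rho\|\leq A^{-2}q_t.
\end{equation}
For $t=1$ this holds because $y(1)=0$ and $\mu_1=f$. Suppose it holds at a good time $t$. Apply Lemma \ref{contract} with $\mu=\mu_t$ and $u=u_t$, and let $I$ and $g$ be as there. Both $\mu_t$ and $\hat\mu_t$ are supported in $I$, and $\mu_t(W_z)\geq q_{t_*}/4$ for $z\in I$. By Lemma \ref{sample}, the nondecreasing function $\hat g=M_{\hat\mu_t}-M_{\hat\mu_t}(0)$ is defined on $I$ and satisfies $|\hat g-g|\leq C_f\eta$ there. By construction,
\[
y_i(t+1)=\hat g(x_i(t)-o_t),\qquad\mu_{t+1}=\hat\mu_tP_{\hat g}.
\]

On $I$ we have $|m|\leq m(1+u_t)\leq u_t+\ell(u_t)$. Taking $C_f\eta\leq s/4$, we obtain
\begin{equation}\label{front}
\max_i|y_i(t+1)|+h\leq1+u_t+(1+7A^{-2})\ell(u_t)-\tfrac34s.
\end{equation}
If $t\geq t_*$, the right side is at most $1+u_t=1+u_{t+1}$. If $t<t_*$, we use Lemma \ref{tails} (c) and $H'=-F$:
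\[
H\big(u_t+(1+7A^{-2})\ell(u_t)\big)\geq\frac{q_t}{16A}-7A^{-2}\ell(u_t)F(u_t)
=\Big(\frac1{16A}-\frac7{A^2}\Big)q_t\geq q_{t+1}.
\]
So the right side of (\ref{front}) is again at most $1+u_{t+1}$.

For each $w$, the function $z\mapsto f(w-\hat g(z))1_I(z)$ has total variation at most $2A$, since $\hat g$ is monotone and $f$ is unimodal. It vanishes identically unless $w$ lies in a fixed bounded interval. Lemma \ref{sample} thus gives $\|(\hat\mu_t-\mu_t)P_{\hat g}\|\leq C_f\eta$, and (\ref{shift}) gives $\|\mu_tP_{\hat g}-\mu_tP_g\|\leq C_f\eta$. Hence
\begin{equation}\label{recursion}
\|\mu_{t+1}-\rho\|\leq A^{-2}\|\mu_t-\rho\|+C_f\eta.
\end{equation}
Since $A^{-2}\leq\beta/2$, this is at most $A^{-2}q_{t+1}$ once $C_f\eta\leq A^{-2}q_{t_*}/2$. This proves (\ref{induct}).

Now let all times up to $t$ be good. The points $x_i(t)-o_t$ lie in $[-1-u_t,1+u_t]$, so $d_{\mathcal V}(t)\leq2+2R\leq6+8\log(2/s)$. Suppose two consecutive points $z'<z$ satisfy $z-z'>1$. By symmetry we may assume $z+z'\geq0$, so that $1/2<z\leq1+u_t$. Then $\hat\mu_t([z-1,z))=0$. But Lemma \ref{tails} gives
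\[
\rho([z-1,z))\geq\tfrac12F(z-1)\geq\tfrac12F(u_t)\geq\tfrac12q_t,
\]
and so $\hat\mu_t([z-1,z))\geq q_t/2-A^{-2}q_t-\eta>0$. This contradiction proves (i). Part (ii) follows from (\ref{recursion}) and (\ref{good}). \hfill$\Box$

\medskip
For uniform noise we replace the contraction argument by an explicit invariant region.

\medskip
\noindent{\it Proof of Theorem \ref{unif}:}
The upper bound is Proposition \ref{nec} (i) below. For the other bounds, scale and center so that $\xi$ is uniform on $[-1,1]$ and $\epsilon\geq10/7$. At time $t$, place the origin at the mean of the $\widetilde x_i(t-1)$, and let $Y$ have their empirical distribution. Let $\mu$ be the law of $X=Y+\xi$, and let $\hat\mu$ be the empirical measure of $x(t)$. Put $v=0.0576$, and consider the conditions
\begin{equation}\label{region}
EY=0,\qquad EY^2\leq v,\qquad|Y|\leq1.
\end{equation}
They hold at $t=1$. We show that (\ref{region}) and (\ref{good}), with a small absolute $\eta$, imply that $\mathcal G(t)$ is connected and that (\ref{region}) holds at $t+1$. Lemma \ref{sample} then finishes the proof.

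By Chebyshev's inequality, $P\{|Y|\leq2/7\}>0.29$. So each of the intervals $\pm[4/7,5/7]$ has $\mu$-mass above $0.02$, and contains an agent. All agents lie in $[-2,2]$, and every open subinterval of $[-2,2]$ longer than $10/7$ contains one of these two intervals. Thus $\mathcal G(t)$ is connected. Likewise $\mu(W_z)>0.02$ for $|z|\leq2$, so $M_{\hat\mu}=M_\mu+O(\eta)$ there.

Let $B(z)=\frac12(z-\frac37)_++0.08$. We claim that
\begin{equation}\label{Bbound}
-B(-z)\leq M_\mu(z)\leq B(z),\qquad|z|\leq2.
\end{equation}
By reflection it is enough to prove the upper bound. Put $b=(z-3/7)_+\in[0,11/7]$, $a=b-1$ and $B=B(z)$. Then $z-\epsilon\leq a<B$. By (\ref{onesided}) it suffices to show that $E[(X-B)1_{\{X\geq a\}}]\leq0$. For every $y$,
\[
\int_{y-1}^{y+1}(x-B)1_{\{x\geq a\}}\,dx\leq\frac{(y+1-B)^2-(a-B)^2}2+(B-a)(y-b)_+.
\]
Also $2E(Y-b)_+=E|Y-b|-b\leq\sqrt{v+b^2}-b$. Hence
\[
2E[(X-B)1_{\{X\geq a\}}]\leq\frac v2-0.08(2-b)+\Big(1.08-\frac b2\Big)\frac{\sqrt{v+b^2}-b}2.
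\]
The right side is convex in $b$, since its last term is a product of nonnegative decreasing convex functions. It equals $-0.0016$ at $b=0$ and is below $-0.002$ at $b=11/7$. This proves (\ref{Bbound}).

With $d=4/7$, integrating over $\xi$ gives
\begin{align*}
E(\pm X-\tfrac37)_+&\leq(d^2+v)/4<0.0961,\\
E(|X|-\tfrac37)_+^2&\leq\tfrac16E\big[(d+Y)_+^3+(d-Y)_+^3\big]\leq\tfrac16\big(2d^3+(6d+1)v\big)<0.105.
\end{align*}
Therefore $EB(\pm X)<0.129$ and $E[B(|X|)^2]<0.049$, while $B(2)<0.866$. After their mean is subtracted, the new local averages have absolute value at most $0.995+O(\eta)$ and mean square at most $0.049+O(\eta)$. So (\ref{region}) holds at $t+1$. \hfill$\Box$

\medskip
We turn to the necessary part, which does not use concentration or symmetry.

\begin{prop}[Necessary condition for exponentially long cohesion]\label{nec}
The following bounds hold uniformly in $x(0)\in\mathbb R^n$.
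\begin{enumerate}
\item[(i)] If $\delta>\epsilon$, then $E\tau\leq e^{Cn}$.
\item[(ii)] If $\delta=2\epsilon$ and the noise has a bounded density, then $E\tau\leq e^{o(n)}$.
\item[(iii)] If $\delta>2\epsilon$, then $E\tau\leq Cn$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\epsilon=1$. Write $y=\widetilde x(t)$, so that the next states $X_i=y_i+\xi_i$ are independent given $y$. By the Markov property, if $P\{\tau\leq T\}\geq\pi$ from every initial state, then $E\tau\leq T/\pi$. We also use the following consequence of $1-x\geq e^{-x/(1-x)}$. If $P\{X_i\in I\}\leq1-q$ for all $i$, then
\begin{equation}\label{empty}
P\{\text{no }X_i\text{ lies in }I\}\geq\exp\Big(-\frac1q\sum_iP\{X_i\in I\}\Big).
\end{equation}

(i) Choose $b>a+1$ and $q>0$ with $P\{\xi\leq a\}\geq q$ and $P\{\xi\geq b\}\geq q$. With probability at least $q^n$, an agent with the largest $y_i$ receives noise at least $b$ and all others receive at most $a$. The graph is then disconnected.

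(ii) Center the noise so that its essential bounds are $\pm1$, and let $D\geq1$ bound its density. Every unit interval has noise probability at most $1-q$, where $q=\min_\pm P\{\pm\xi>1/2\}>0$. Fix $w\in(0,1)$ and put $\gamma=w/(32D)$. Choose two distinct agents attaining $y_{\max}$ and $y_{\min}$. Let $S$ be the event that their noises are above $1-\gamma$ and below $-1+\gamma$, respectively. Its probability $\pi>0$ does not depend on $n$ or $y$.

Call $y$ \emph{sparse} if
\[
\sum_iP\{X_i\in[x-1,x]\}\leq wn\quad\text{for some }x\in[y_{\min}+\gamma,\;y_{\max}+1-\gamma].
\]
On $S$ the two chosen agents land on opposite sides of $[x-1,x]$. Applying (\ref{empty}) to the other agents, a sparse $y$ leads to a split with probability at least $\pi e^{-wn/q}$.

Suppose $y$ is not sparse. Counting disjoint unit intervals gives $y_{\max}-y_{\min}\leq1/w$. Take $x=y_{\max}+1-\gamma$. The expected number of agents in $[x-1,x]$ exceeds $wn$, and in $[x-1,x-1+4\gamma]$ it is at most $wn/8$. So with probability $1-o(1)$, uniformly in $y$, the first interval receives at least $wn/2$ agents and the second at most $wn/4$. The states in $[x-1,\infty)$ then have mean at least $x-1+2\gamma=y_{\max}+\gamma$. On $S$ the highest agent lies above $x$, so its local average is at least this mean.

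The same argument applies at the lower end. Thus, for large $n$, the range of $y$ grows by at least $2\gamma$ with probability at least $\pi/2$. Within $T=\lceil1/(w\gamma)\rceil$ steps, a sparse vector is therefore reached with probability at least $(\pi/2)^T$. This gives $E\tau\leq C_we^{wn/q}$ for large $n$, with $C_w$ independent of $n$. Since $w$ is arbitrary, (ii) follows.

(iii) Center the noise so that $P\{\pm\xi\geq1+\gamma\}\geq q$ for some $\gamma,q\in(0,1)$. Put $\alpha=\gamma/(2\log(2/q))$. Choose $K\geq2$ so large that $K_0=Ke^{-1/\alpha}$ satisfies
\[
K_0\geq2/q,\qquad\sum_{j\geq0}e^{-(K_0+jK)/8}\leq\gamma/16.
\]
By (i) we may assume that $n$ is large. The function $N(x)=\sum_iP\{X_i\geq x\}$ is nonincreasing and left-continuous. Call $y$ \emph{thin} if some $x$ satisfies
\[
N(x)\geq1,\qquad N(x-1)\leq n-1,\qquad N(x-1)-N(x)\leq K,
\]
or if this holds for the reflected system $(-y,-\xi)$.

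For such an $x$, the interval $[x-1,x)$ is empty with probability at least $e^{-K/q}$, by (\ref{empty}). Given that it is empty, the $X_i$ remain independent, and the expected number on each side is at least $1$. Both sides are then occupied with probability at least $1-2/e>1/4$. So a thin $y$ leads to a split with probability at least $e^{-K/q}/4$. It remains to show that a thin vector is reached in $O(n)$ steps with probability at least $1/2$.

Define
\[
u=\max\{x:N(x)\geq1\},\qquad\Psi(y)=\max_{x\leq u}\big(x+\alpha\log N(x)\big).
\]
The maxima exist by upper semicontinuity, and $u\leq\Psi\leq u+\alpha\log n$. Let $u^-$ and $\Psi^-$ be the same quantities for the reflected system.

Suppose $y$ is not thin. Then
\begin{equation}\label{growth}
N(x-j)\geq\min\{N(x)+jK,\;n-1\}\qquad\text{for }x\leq u,\ j=0,1,\ldots,
\end{equation}
and $N(u-\lceil n/K\rceil)>n-1$. The latter gives $u+u^-\leq\lceil n/K\rceil$. Also $u+u^-\geq0$, since a point $x$ with $u<x<-u^-$ would give $n\leq N(x)+\sum_iP\{X_i\leq x\}<2$. Hence, for large $n$,
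\begin{equation}\label{range}
0\leq\Psi(y)+\Psi^-(y)\leq n.
\end{equation}

Let $x^*$ attain the maximum in $\Psi(y)$, and put $N^*=N(x^*)$. By (\ref{growth}), $\Psi(y)\geq u-1+\alpha\log K$, so $N^*\geq K_0$. Let $J$ be the least integer $j\geq0$ such that at least $N^*/2$ agents land in $[x^*-j,\infty)$. The local averages of these agents are at least $x^*-J-1$. For the next vector $y'$, the corresponding function $N'$ therefore satisfies $N'(x^*-J+\gamma)\geq qN^*/2\geq1$. Thus
\begin{equation}\label{gain}
\Psi(y')\geq x^*-J+\gamma+\alpha\log(qN^*/2)=\Psi(y)+\gamma/2-J.
\end{equation}
Chernoff's bound gives $P\{J>j\}\leq e^{-N(x^*-j)/8}$. With (\ref{growth}), for large $n$,
\[
E\min\{J,n\}\leq\gamma/8,\qquad P\{J>n\}\leq e^{-(n-1)/8}.
\]
The same holds for $\Psi^-$, with a variable $J^-$. Put $J=J^-=0$ at thin times.

Let $T=\lceil4n/\gamma\rceil$. If none of $\widetilde x(0),\ldots,\widetilde x(T)$ is thin, then by (\ref{range}) and (\ref{gain}) the sum of $J+J^-$ over the $T$ steps is at least $\gamma T-n\geq3\gamma T/4$. By Markov's inequality, this has probability at most $1/3+2Te^{-(n-1)/8}\leq1/2$. Hence $P\{\tau\leq T+1\}\geq e^{-K/q}/8$, which proves (iii).
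\end{proof}

\noindent{\it Proof of Theorem \ref{main}:}
Proposition \ref{suff} gives $P\{\tau\leq t\}\leq Cte^{-cn}$. Taking $t$ to be a small multiple of $e^{cn}$ yields the lower bound on $E\tau$. The other assertions are Proposition \ref{nec}. \hfill$\Box$

\section{Examples}\label{examples}

In each example the initial state is synchronized.

\emph{Log-concave noise.} Let $f$ be even and log-concave, with standard deviation $\sigma$. Its tail is log-concave, so $P\{|\xi|>x\}\leq e^{-2f(0)x}$. Also $f(0)\geq1/(\sqrt{12}\,\sigma)$. Hence (\ref{conceq}) holds whenever $\sigma\leq\sigma_0\epsilon$, for an absolute constant $\sigma_0>0$. This covers truncated Gaussian and Laplace noise of small variance. It also covers, for all $\delta\leq2\epsilon$, the mean of $k$ independent uniform variables on $[-\delta/2,\delta/2]$, once $k$ exceeds an absolute constant. Rescaling this one noise shape produces all four regimes:
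\[
\begin{array}{c|cccc}
\delta&(0,\epsilon]&(\epsilon,2\epsilon)&2\epsilon&(2\epsilon,\infty)\\\hline
E\tau&\infty&e^{\Theta(n)}&e^{o(n)}&O(n)
\end{array}
\]

\emph{Rare shocks.} Fix a bounded even unimodal density on $[-\epsilon/100,\epsilon/100]$. With a small probability, replace its value by a uniform variable on $[-\delta/2,\delta/2]$. This resembles the bounded random jumps of \cite{Pineda}. One sufficiently small shock probability makes the noise concentrated for all $\delta\in(\epsilon,2\epsilon]$, and the same table applies.

\emph{Uniform noise.} The example of \cite{SGCC} has $\epsilon=5$ and noise uniform on $[-3,3.5]$. It falls under Theorem \ref{unif}, so its mean splitting time grows exponentially in $n$.

\emph{Two-point noise.} If $\xi=\pm\delta/2$ with equal probabilities and $\delta>\epsilon$, then $P\{\tau=1\}=1-2^{1-n}$. So Theorem \ref{main} (i) needs some assumption on the shape of the noise.

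\section{Conclusions}\label{concl}

For concentrated noise, HK dynamics in full space has two critical amplitudes. Up to $\epsilon$, a synchronized group keeps a complete graph forever. Between $\epsilon$ and $2\epsilon$, it keeps a connected graph and a stable profile for a time exponential in its size. Beyond $2\epsilon$, the mean splitting time is at most linear for every i.i.d. noise.

The results are asymptotic in $n$, and the constants can be large when large noise values are rare. The upper bounds concern the first disconnection, which may involve a single agent, and we do not claim that the order $n$ is optimal. For uniform noise we expect the threshold to be $2\epsilon$ as well, but the range $1.4\epsilon<\delta<2\epsilon$ remains open. It is also open whether noise of amplitude above $\epsilon$ gathers a large fragmented population into the profile constructed here.

\begin{thebibliography}{99}
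\bibitem{Vicsek} T. Vicsek, A. Czir\'ok, E. Ben-Jacob, I. Cohen and O. Shochet, ``Novel type of phase transition in a system of self-driven particles,'' \emph{Phys. Rev. Lett.}, vol. 75, pp. 1226--1229, 1995.
\bibitem{Jad} A. Jadbabaie, J. Lin and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Autom. Control}, vol. 48, pp. 988--1001, 2003.
\bibitem{Krause} U. Krause, ``A discrete nonlinear and non-autonomous model of consensus formation,'' in \emph{Communications in Difference Equations}, Gordon and Breach, 2000, pp. 227--236.
\bibitem{HK} R. Hegselmann and U. Krause, ``Opinion dynamics and bounded confidence: models, analysis, and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol. 5, no. 3, 2002.
\bibitem{SCH} W. Su, G. Chen and Y. Hong, ``Noise leads to quasi-consensus of Hegselmann-Krause opinion dynamics,'' \emph{Automatica}, vol. 85, pp. 448--454, 2017.
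\bibitem{SGCC} W. Su, J. Guo, X. Chen and G. Chen, ``Noise-induced synchronization of Hegselmann-Krause dynamics in full space,'' \emph{IEEE Trans. Autom. Control}, vol. 64, pp. 3804--3808, 2019; arXiv:1711.01432.
\bibitem{CSDH} G. Chen, W. Su, S. Ding and Y. Hong, ``Heterogeneous Hegselmann-Krause dynamics with environment and communication noise,'' arXiv:1912.10753.
\bibitem{SJYC} W. Su, M. Jiang, Y. Yu and G. Chen, ``Properties of quasi-synchronization time of high-dimensional Hegselmann-Krause dynamics,'' arXiv:2507.08900.
\bibitem{Pineda} M. Pineda, R. Toral and E. Hern\'andez-Garc\'ia, ``The noisy Hegselmann-Krause model for opinion dynamics,'' \emph{Eur. Phys. J. B}, vol. 86, 2013; arXiv:1309.2858.
\bibitem{Wang} C. Wang, Q. Li, W. E and B. Chazelle, ``Noisy Hegselmann-Krause systems: phase transition and the 2R-conjecture,'' \emph{J. Stat. Phys.}, vol. 166, pp. 1209--1225, 2017.
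\bibitem{Garnier} J. Garnier, G. Papanicolaou and T.-W. Yang, ``Consensus convergence with stochastic effects,'' \emph{Vietnam J. Math.}, vol. 45, pp. 51--75, 2017.
\bibitem{Gerber} N. J. Gerber, R. S. Gvalani, M. Hairer, G. A. Pavliotis and A. Schlichting, ``Formation of clusters and coarsening in weakly interacting diffusions,'' arXiv:2510.17629.
\bibitem{Adams} Z. P. Adams, M. Engel and R. S. Gvalani, ``Separation of time scales in weakly interacting diffusions,'' arXiv:2502.12881.
\bibitem{DG} D. A. Dawson and J. G\"artner, ``Large deviations, free energy functional and quasi-potential for a mean field model of interacting diffusions,'' \emph{Mem. Amer. Math. Soc.}, vol. 78, no. 398, 1989.
\bibitem{HM} M. Hairer and J. C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, pp. 109--117.
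\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\bibitem{Glicksberg} I. L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol. 3, pp. 170--174, 1952.
\end{thebibliography}

\end{document}
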